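# Sharp Rates for the Penalty Function Method in Smooth Linear-Convex Control Problems with State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast the controls produced by the quadratic penalty function method converge in $L^2$ as the penalty factor $s$ grows. The problems have smooth data, a controllable linear system with fixed endpoints, strictly feasible affine state constraints and no active control bounds. The cost integrand is convex, strongly convex in the control, and has a bounded Hessian. If the active constraints are independent, the error is $O(s^{-3/8})$ when all constraints have order at least two, and $O(s^{-2/5})$ when all have order at least three. Nothing is assumed about the number of boundary arcs or touch points. Both exponents are attained, and both exceed the exponent $1/3$ obtained by estimating the constraint violation. For one constraint and constant coefficient matrices the worst exponent is $3/8$. We construct a single $C^\infty$ time-dependent constraint for which the exponent is exactly $1/3$.

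**Key words:** Optimal control, state constraints, penalty function, rate of convergence

**AMS classification index:** 49M20, 49N10

## 1. Introduction

Replacing a constraint by a large quadratic term in the cost is an idea of Courant (cf. [4]). Russell (cf. [9]) applied penalty functions to control problems with time-invariant state constraints. Xing (cf. [10]) admitted constraints which depend on time and proved, for costs affine in the control, that a subsequence of the penalized controls converges weakly. Xing also proved that the penalized problems are solvable when the system is linear, the cost is convex and the constraints have the form $D_i(t)x\ge0$. No rate is given in [10]. This paper asks what rate can be added, and what the time dependence costs, for smooth, strongly convex problems of the latter class.

The difficulty is that the multiplier of a state constraint is in general only a measure. Results which require multipliers in a Lebesgue space, such as the exactness theorem for $L^p$ penalties in convex problems in [5], are then unavailable. The closest estimates known to us are those of Hintermüller and Hinze (cf. [7]) and of Hintermüller, Schiela and Wollner (cf. [8]), developed for elliptic equations. In [8] the largest constraint violation is estimated using up to two derivatives of the state, and the control error is bounded by the square root of that estimate. With one independent variable this gives at best $s^{-1/3}$, however smooth the state is.

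Under the assumptions of Section 2 we obtain the following best possible exponents $e$ in the estimate $\|u^s-u^*\|_{L^2}=O(s^{-e})$.

| Constraints | $e$ |
|---|---|
| one constraint, of order 1 | $3/4$ |
| independent when active, all of order at least 2 | $3/8$ |
| independent when active, all of order at least 3 | $2/5$ |
| time dependent, no order assumed | $1/3$ |

The main results are the two middle rows and the lower bound in the last row. The other two upper bounds adapt familiar arguments. Section 2 proves the upper bounds and gives conditions under which they are attained. Section 3 contains the examples.

## 2. Theoretical Results

We study the problem

$$\min J(u)=\min\int_0^T f_0(x,u,t)\,dt \tag{2.1}$$

subject to

$$\dot x=A(t)x+B(t)u,\qquad x(0)=x_I,\quad x(T)=x_T, \tag{2.2}$$

$$g_i(x,t)=D_i(t)x+d_i(t)\ge0,\qquad i=1,\dots,m, \tag{2.3}$$

where $x(t)\in R^n$ and $u\in L^2([0,T];R^r)$. Adding a constant state variable puts (2.3) in the homogeneous form of [10]. Let $D$ be the matrix with rows $D_i$, and let $g[u]=Dx+d$, where $x$ is the response to $u$. With $a_\pm=\max(\pm a,0)$ taken componentwise, the penalized problem is

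$$\min P(u,s)=\min\Big[J(u)+\frac s2\int_0^T|g[u]_-|^2\,dt\Big] \tag{2.4}$$

subject to (2.2). We assume throughout:

- **(H1)** $A,B,D,d,f_0$ are $C^\infty$. For some $\gamma>0$, $f_0-\frac\gamma2|u|^2$ is convex in $(x,u)$. The second derivatives of $f_0$ in $(x,u)$ are bounded.
- **(H2)** The system is controllable on every subinterval of $[0,T]$.
- **(H3)** Some control $\hat u$ satisfies (2.2) and $g_i[\hat u]>0$ on $[0,T]$ for all $i$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$, and $H^q$ for the Sobolev spaces. The letters $C,c$ denote positive constants independent of $s$, and $s$ is always sufficiently large. By (H1),

$$\gamma\|u-w\|^2\le (J'(u)-J'(w))(u-w),\qquad \|J'(u)-J'(w)\|\le C\|u-w\|. \tag{2.5}$$

Hence (2.1)–(2.3) has a unique solution $u^*$ and (2.4) has a unique solution $u^s$. Put

$$g^*=g[u^*],\qquad g^s=g[u^s],\qquad \mu^s=s\,g^s_-,\qquad \delta=\|u^s-u^*\|.$$

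For $v\in L^2$ let $Lv=Dy$, where $\dot y=Ay+Bv$ and $y(0)=0$. Let $V$ be the space of those $v$ for which $y(T)=0$. A control is called admissible if it satisfies (2.2) and (2.3). The optimality conditions are

$$J'(u^s)v=\langle\mu^s,Lv\rangle\quad(v\in V),\qquad J'(u^*)(u-u^*)\ge0\quad(u\text{ admissible}). \tag{2.6}$$

We begin with the estimate which the method of [8] provides.

**Theorem 2.1:** *Under (H1)–(H3), $\|u^s-u^*\|\le Cs^{-1/3}$, and $u^s\to u^*$ uniformly.*

**Proof:** Since $P(u^s,s)\le J(u^*)$, the $u^s$ are bounded in $L^2$. The $g^s$ are therefore equicontinuous, and they have fixed positive values at $0$ and $T$. So there is $\tau\in(0,1]$ such that every $g_i^s$ is positive outside $[2\tau,T-2\tau]$. Taking $v=\hat u-u^s$ in (2.6) and using $\langle\mu^s,g^s\rangle\le0$, we get

$$\int_0^T|\mu^s|\,dt\le C. \tag{2.7}$$

Let $\varepsilon=\max_t|g^s_-(t)|$. The control $u^s+\theta(\hat u-u^s)$ is admissible for some $\theta\in[0,C\varepsilon]$, so $J'(u^*)(u^s-u^*)\ge-C\varepsilon$. Also $J'(u^s)(u^s-u^*)=\langle\mu^s,g^s-g^*\rangle\le0$. Thus

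$$\delta^2\le C\varepsilon. \tag{2.8}$$

The functional $v\mapsto J'(u^s)v-\langle\mu^s,Lv\rangle$ vanishes on $V$, so it is a linear function of $y(T)$. This gives an adjoint function $p$ with

$$\dot p=-A^Tp+\nabla_xf_0-D^T\mu^s,\qquad \nabla_uf_0=B^Tp$$

along the penalized solution $(x^s,u^s)$. By (2.7), $p$ differs by a uniformly bounded function from a solution of $\dot p=-A^Tp$. Since $B^Tp$ is bounded in $L^2$, controllability shows that $p$ is uniformly bounded.

By (H1), $u^s$ is a fixed smooth function of $(x^s,B^Tp,t)$. Its derivative in the second argument is $R^{-1}$, where $R=\nabla_u^2f_0$. Moreover,

$$\frac d{dt}(B^Tp)=(\dot B-AB)^Tp+B^T\nabla_xf_0-(DB)^T\mu^s. \tag{2.9}$$

It follows that

$$\ddot g^s=F-W\mu^s,\qquad W=(DB)R^{-1}(DB)^T\ge0, \tag{2.10}$$

where $F$ and $W$ are fixed smooth functions of $(x^s,p,t)$ and hence are bounded.

The function $Y=\frac12|g^s_-|^2$ has a Lipschitz derivative, and $\ddot Y\ge-g^s_-\cdot\ddot g^s\ge-C\varepsilon$ almost everywhere. So $Y\ge\varepsilon^2/4$ within distance $c\sqrt\varepsilon$ of its maximum point. Now (2.7) gives $s\varepsilon^{3/2}\le C$, and (2.8) gives $\delta\le Cs^{-1/3}$.

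Finally, $\langle\mu^s,\ddot g^s\rangle=-\langle\dot\mu^s,\dot g^s\rangle\ge0$. By (2.7) and (2.10), $\langle\mu^s,W\mu^s\rangle\le C$. By (2.9) the $u^s$ are bounded in $H^1$, so they converge uniformly. ∎

Suppose a restriction $u(t)\in U$ is added, as in [10], where $U$ is compact and convex and its interior contains all values of $u^*$. By Theorem 2.1 this changes neither $u^*$ nor, for large $s$, $u^s$. All results below therefore hold with such a restriction.

To go beyond $1/3$ we use the order of a constraint (cf. [3]). Define

$$D_{i,0}=D_i,\qquad D_{i,k+1}=\dot D_{i,k}+D_{i,k}A.$$

We call the constraints *regular of orders* $q_1,\dots,q_m\ge1$ if

- $D_{i,k}B\equiv0$ for $0\le k\le q_i-2$, and
- for each $t$, the rows $E_i(t)=D_{i,q_i-1}(t)B(t)$ for which $g_i^*(t)=0$ are linearly independent.

In that case

$$(L_iv)^{(k)}=D_{i,k}y\quad(k<q_i),\qquad (L_iv)^{(q_i)}=D_{i,q_i}y+E_iv. \tag{2.11}$$

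In particular $\|L_iv\|_{H^{q_i}}\le C\|v\|$. The following converse is of a standard type (cf. [1, 6]).

**Lemma 2.1:** *For regular constraints there is $\sigma>0$ with the following property. Given $z_i\in H^{q_i}$, there is $v\in V$ such that $\|v\|\le C\sum_i\|z_i\|_{H^{q_i}}$ and $L_iv=z_i$ on $N_i=\{t:g_i^*(t)\le\sigma\}$ for each $i$.*

**Proof:** By compactness we can divide $[0,T]$ into closed intervals $[\tau_k,\tau_{k+1}]$ and choose index sets $S_k$ and $\sigma>0$ as follows. On the $k$th interval the rows $E_i$, $i\in S_k$, are independent, and $g_i^*>2\sigma$ for $i\notin S_k$. The first and last index sets are empty. Choose $\tau'$ smaller than all the interval lengths, and so small that each $g_i^*$ varies by less than $\sigma$ in time $\tau'$. Fix a smooth function $\chi$ equal to $1$ near $0$ and to $0$ on $[\tau',\infty)$.

We construct $v$ from left to right. For $i\in S_k$ put $\zeta_i=z_i+\pi_i\chi(t-\tau_k)$. Here $\pi_i$ is the polynomial of degree less than $q_i$ for which $\zeta_i^{(j)}=D_{i,j}y$ at $\tau_k$ for all $j<q_i$. Let $E$ have rows $E_i$, $i\in S_k$, and use the feedback

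$$v=E^T(EE^T)^{-1}\big(\zeta_i^{(q_i)}-D_{i,q_i}y\big)_{i\in S_k},$$

with $v=0$ if $S_k$ is empty. By (2.11), $L_iv=\zeta_i$ on this interval for $i\in S_k$. If also $i\in S_{k-1}$, then $\pi_i=0$. Otherwise $g_i^*>\sigma$ on $[\tau_k,\tau_k+\tau']$. In both cases $L_iv=z_i$ at the points of $N_i$ in the interval.

On the last interval we use instead the minimum energy control which steers $y$ to $0$. Each of the finitely many steps is linear and bounded. ∎

For large $s$, the support of $\mu_i^s$ lies in $N_i$.

The next lemma contains the main idea. A smooth function with a small negative part is close to a parabola on each interval where it is very negative. We merge the two roots of each such parabola into a double root. We then collect the corresponding part of $\mu^s$ at its centre of mass, which almost coincides with that root.

**Lemma 2.2:** *Let $\beta\in\{3,4\}$, let $q\ge\beta-1$ be an integer and let $0<\eta\le\tau$. Suppose that a real function $g$ on $[0,T]$ is positive outside $[2\tau,T-2\tau]$ and satisfies*

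$$\|g\|_{C^{q+\beta-2}}\le M,\qquad \int_0^Tg_-\,dt\le M\eta^{\beta+1}.$$

*Put $\mu=\eta^{-\beta-1}g_-$. Then there are $z\in H^q$ and a nonnegative measure $\nu$, concentrated on $\{g<0\}$, such that*

$$g+z\ge0,\qquad \|z\|_{H^q}\le C\eta^{\beta/2},\qquad \int(g+z)\,d\nu\le C\eta^\beta, \tag{2.12}$$

$$\Big|\int w\mu\,dt-\int w\,d\nu\Big|\le C\eta^{\beta/2}\|w\|_{H^q}\qquad(w\in H^q). \tag{2.13}$$

*The constant depends only on $M,q,\tau,T$.*

**Proof:** After dividing $g$ by a constant, we may assume that its derivatives of order at most $q+\beta-2$ are bounded by $\tau^2\le1$, and that $\int g_-\le\eta^{\beta+1}$. Call a component $I$ of $\{g<0\}$ *deep* if $\max_Ig_->10^4\eta^\beta$, and *shallow* otherwise.

*Step 1: deep components are isolated.* Let $g$ attain its minimum $-\varepsilon$ over a deep component $I$ at $t_0$. Put

$$\kappa=g''(t_0)\ge0,\qquad \rho=\kappa^{1/(\beta-2)}\le\tau.$$

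Consider the side of $t_0$ on which $g'''(t_0)\theta\le0$, where $\theta=t-t_0$. There Taylor's formula gives

$$g(t)\le-\varepsilon+\kappa\theta^2/2+|\theta|^\beta/6.$$

Integrating over $|\theta|\le\eta$ on that side, we obtain $\varepsilon-\kappa\eta^2/2-\eta^\beta/6\le\eta^\beta$. Since $I$ is deep,

$$\varepsilon\le\kappa\eta^2,\qquad \rho\ge100\eta,\qquad \kappa/\rho^2=\rho^{\beta-4}\le\eta^{\beta-4}. \tag{2.14}$$

We claim that

$$|g'''(t)|\le11\kappa/\rho\qquad\text{for }|\theta|\le\rho. \tag{2.15}$$

For $\beta=3$ this holds because $\kappa/\rho=1$. For $\beta=4$ we have $\kappa/\rho=\rho$, and it suffices to show $|g'''(t_0)|<10\rho$. If this failed, then for $\rho\le|\theta|\le2\rho$ on the side just used we would have

$$g(t)\le\frac{\rho^2\theta^2}2-\frac{10\rho|\theta|^3}6+\frac{\theta^4}{24}\le-\rho^4.$$

This would give $\int g_-\ge\rho^5>\eta^5$, which is impossible.

By (2.15), $\kappa/2\le g''\le3\kappa/2$ for $|\theta|\le\rho/22$. On this interval $g$ is convex and $g\ge\kappa(\theta^2/4-\eta^2)$. Thus $I\subset[t_0-2\eta,t_0+2\eta]$, and every other component of $\{g<0\}$ is at distance at least $\rho/22-2\eta\ge\rho/40$ from $I$.

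In particular there are finitely many deep components. Write them as

$$I_j=(a_j,b_j)=(c_j-h_j,c_j+h_j),$$

with parameters $\varepsilon_j,\kappa_j,\rho_j$. Convexity gives $\int_{I_j}g_-\ge\varepsilon_jh_j\ge\eta^\beta h_j$. Hence

$$\sum_jh_j\le\eta. \tag{2.16}$$

*Step 2: merging the roots.* Define, on all of $[0,T]$,

$$Q_j(t)=\frac{g(t)}{(t-a_j)(t-b_j)},\qquad z_0=\sum_jh_j^2Q_j.$$

Then

$$g+h_j^2Q_j=(t-c_j)^2Q_j. \tag{2.17}$$

Since $g(a_j)=g(b_j)=0$, the function $Q_j$ is a second divided difference of $g$. So

$$Q_j(t)=\iint_{\alpha,\alpha'\ge0,\ \alpha+\alpha'\le1}g''\big(t+\alpha(a_j-t)+\alpha'(b_j-t)\big)\,d\alpha\,d\alpha'.$$

Its derivatives of order at most $q+\beta-4$ are therefore bounded by $1$, and

$$\kappa_j/4\le Q_j\le\kappa_j,\qquad |Q_j'|\le11\kappa_j/\rho_j\qquad\text{on }[a_j,b_j]. \tag{2.18}$$

For $\beta=4$ we conclude that $\|Q_j\|_{H^q}\le C$. For $\beta=3$ one more derivative is needed. The functions $g/(t-a_j)$ and $g/(t-b_j)$ are averages of $g'$, so their derivatives of order at most $q$ are bounded by $1$. Differentiating the identities

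$$2h_jQ_j=\frac g{t-b_j}-\frac g{t-a_j},\qquad (t-b_j)Q_j=\frac g{t-a_j}$$

$q$ times gives $|Q_j^{(q)}|\le C\min(h_j^{-1},|t-b_j|^{-1})$. Thus $\|Q_j\|_{H^q}\le Ch_j^{-1/2}$. In both cases (2.16) yields

$$\|z_0\|_{H^q}\le C\sum_jh_j^{\beta/2}\le C\eta^{\beta/2}.$$

We next estimate $g+z_0$ pointwise.

- Where $g\ge0$, every $Q_j$ is nonnegative, so $g+z_0\ge0$.
- On a shallow component, all $a_j,b_j$ are at distance at least $\eta$. By (2.16), $|z_0|\le|g|$, so $|g+z_0|\le C\eta^\beta$.
- On $I_k$, the points $a_j,b_j$ with $j\ne k$ are at distance at least $\rho_k/40$. By (2.14), (2.16) and (2.17),

$$|g+z_0-(t-c_k)^2Q_k|\le C\varepsilon_k\eta^2/\rho_k^2\le C\eta^\beta. \tag{2.19}$$

For a suitable constant $C_1$, the function $z=z_0+C_1\eta^\beta$ therefore satisfies the first two inequalities of (2.12).

*Step 3: collecting the mass.* Let $\lambda_j=\int_{I_j}\mu\,dt$ and $\xi_j=\lambda_j^{-1}\int_{I_j}t\mu\,dt$. Let $\nu$ consist of $\mu\,dt$ on the shallow components and an atom of mass $\lambda_j$ at each $\xi_j$. Its total mass is at most $1$.

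On $I_j$ we have $g_-=(h_j^2-(t-c_j)^2)Q_j$, and the first factor is even about $c_j$. Therefore (2.18) gives

$$|\xi_j-c_j|\le h_j^2\,\frac{\sup_{I_j}|Q_j'|}{\inf_{I_j}Q_j}\le\frac{Ch_j^2}{\rho_j}.$$

By (2.19) and (2.14),

$$(g+z)(\xi_j)\le C\eta^4\kappa_j/\rho_j^2+C\eta^\beta\le C\eta^\beta.$$

Together with the bound on the shallow components, this proves the last inequality of (2.12).

Finally, expand $w$ about $\xi_j$. The linear term integrates to zero against $\mu$ on $I_j$, so

$$\Big|\int_{I_j}w\mu\,dt-\lambda_jw(\xi_j)\Big|\le2h_j\lambda_j\int_{I_j}|w''|\,dt\le C\lambda_jh_j^{\beta/2}\|w\|_{H^{\beta-1}}.$$

Here we used the Cauchy–Schwarz inequality if $\beta=3$, and $\max|w''|\le C\|w\|_{H^3}$ if $\beta=4$. Summing over $j$ gives (2.13). ∎

**Theorem 2.2:** *Assume (H1)–(H3), and let the constraints be regular of orders $q_1,\dots,q_m$.*

*(a) If $m=1$ and $q_1=1$, then $\|u^s-u^*\|\le Cs^{-3/4}$.*

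*(b) If all $q_i\ge2$, then $\|u^s-u^*\|\le Cs^{-3/8}$.*

*(c) If all $q_i\ge3$, then $\|u^s-u^*\|\le Cs^{-2/5}$.*

**Proof:** We treat (b) and (c) first, taking $\beta=3$ and $\beta=4$ respectively. In both cases $DB=0$, so (2.9) shows that $\dot u^s$ is uniformly bounded. In case (c) we also have

$$D(\dot B-AB)=\frac d{dt}(DB)-(\dot D+DA)B=0.$$

So $\mu^s$ does not appear in the derivative of (2.9) either, and $\ddot u^s$ is uniformly bounded. Differentiating as in (2.11), we see that $g_i^s$ is bounded in $C^{q_i+\beta-2}$.

Put $\eta=s^{-1/(\beta+1)}$. By (2.7), Lemma 2.2 applies to each $g_i^s$, with $\mu=\mu_i^s$, and gives $z_i$ and $\nu_i$. Take $v$ from Lemma 2.1, so that $\|v\|\le C\eta^{\beta/2}$, and set $\tilde u=u^s+v$. On $N_i$ we have $g_i[\tilde u]=g_i^s+z_i\ge0$. Off $N_i$ we have $g_i[\tilde u]>0$ for large $s$, because $g[\tilde u]\to g^*$ uniformly. Thus $\tilde u$ is admissible.

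Let $\Delta=\|\tilde u-u^*\|$ and $w=g[\tilde u]-g^*$. Then $\|w_i\|_{H^{q_i}}\le C\Delta$, and $w_i\le g_i^s+z_i$ on $N_i$, where $\nu_i$ is concentrated. By (2.5), (2.6), (2.13) and (2.12),

$$\begin{aligned}
\gamma\Delta^2&\le J'(\tilde u)(\tilde u-u^*)\le\langle\mu^s,w\rangle+C\|v\|\Delta\\
&\le\sum_i\int w_i\,d\nu_i+C\eta^{\beta/2}\Delta\le C\eta^\beta+C\eta^{\beta/2}\Delta.
\end{aligned}$$

Hence $\delta\le\Delta+\|v\|\le C\eta^{\beta/2}$, which proves (b) and (c).

For (a) we first bound the variation of $\mu^s$, in the spirit of the regularity theory of obstacle problems (cf. [2]). The support of $\mu^s$ lies in those intervals of Lemma 2.1 for which $S_k=\{1\}$, and $W\ge c$ there. At a positive maximum of $\mu^s$ we have $\ddot g^s\ge0$, so (2.10) gives $\mu^s\le C$. Consequently $x^s$ and $p$ have bounded derivatives, and so does $F/W$ on these intervals.

Within one of these intervals, let $(a,b)$ be a maximal subinterval on which $\dot g^s>0$. The function $\mu^s$ is nonincreasing there. If $a$ and $b$ are interior points, then $\ddot g^s(a)\ge0\ge\ddot g^s(b)$, and (2.10) gives

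$$\mu^s(a)-\mu^s(b)\le(F/W)(a)-(F/W)(b)\le C(b-a).$$

The subintervals on which $\dot g^s<0$ are treated in the same way. At most two subintervals reach the ends, and each contributes at most $\max\mu^s$. So $\mu^s$ has uniformly bounded variation.

Now let $s'>s$, $\omega=\mu^s-\mu^{s'}$ and $\Delta=\|u^s-u^{s'}\|$. By (2.5) and (2.6), $\gamma\Delta^2\le\langle\omega,g^s-g^{s'}\rangle$. We have $g^s=g_+^s-\mu^s/s$, and likewise for $s'$, and $\langle\omega,g_+^s-g_+^{s'}\rangle\le0$. Therefore

$$\gamma\Delta^2+s^{-1}\|\omega\|^2\le s^{-1}|\langle\omega,\mu^{s'}\rangle|. \tag{2.20}$$

Extend $\mu^{s'}$ by zero, and let $z$ be its moving average over intervals of length $h=s^{-1/2}$. The bounds on the size and variation of $\mu^{s'}$ give $\|z-\mu^{s'}\|\le Ch^{1/2}$ and $\|z\|_{H^1}\le Ch^{-1/2}$. By Lemma 2.1, (2.5) and (2.6), $|\langle\omega,z\rangle|\le C\Delta\|z\|_{H^1}$. The right side of (2.20) is thus at most

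$$Cs^{-3/4}\big(\Delta+s^{-1/2}\|\omega\|\big).$$

Hence $\Delta\le Cs^{-3/4}$. Letting $s'\to\infty$ proves (a). ∎

We turn to lower bounds, with $m=1$. A *multiplier* for $u^*$ is a finite nonnegative measure $\mu^*$, supported in $\{g^*=0\}$, such that $J'(u^*)v=\int Lv\,d\mu^*$ for all $v\in V$. By convexity, any admissible control which has a multiplier in this sense is optimal.

The lower bounds rest on one observation: where $g^s$ is nearly affine, $\mu^s$ is nearly convex and cannot form a peak. Let $\psi\ge0$ be smooth with support in $(-2,2)$. For an interior point $t_0$ and small $h>0$, put

$$\varphi_h(t)=-\psi''\big((t-t_0)/h\big).$$

If $\ell$ is affine, then $\ell_-$ is convex, so $\langle\varphi_h,\ell_-\rangle\le0$. Consequently

$$\langle\varphi_h,\mu^s\rangle\le Csh\,\inf_{\ell\text{ affine}}\ \max_{|t-t_0|\le2h}|g^s-\ell|, \tag{2.21}$$

where $C$ depends only on $\psi$.

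**Theorem 2.3:** *Assume (H1)–(H3). Let there be one constraint, regular of order $q$, and let $\mu^*$ be a multiplier. The following bounds hold for all large $s$.*

*(a) If $q=1$ and $\mu^*$ has a density with unequal finite one-sided limits at $t_0$, then $\|u^s-u^*\|\ge cs^{-3/4}$.*

*(b) If $q=2$, $\mu^*(\{t_0\})>0$ and $\ddot g^*(t_0)=0$, then $\|u^s-u^*\|\ge cs^{-3/8}$.*

*(c) If $q\ge3$, $t_0$ is an isolated point of the support of $\mu^*$ and $\ddot g^*(t_0)=0$, then $\|u^s-u^*\|\ge cs^{-2/5}$.*

**Proof:** By Lemma 2.1, (2.5) and (2.6),

$$\Big|\langle z,\mu^s\rangle-\int z\,d\mu^*\Big|\le C\delta\|z\|_{H^q}\qquad(z\in H^q). \tag{2.22}$$

The uniform bounds in the proof of Theorem 2.2 show that $g^*$ is of class $C^{1,1}$, $C^{2,1}$ and $C^4$ in the three cases. It is nonnegative and vanishes at the interior point $t_0$. So for $|t-t_0|\le2h$ it is $O(h^2)$, $O(h^3)$ and $O(h^4)$ respectively. Also $\|g^s-g^*\|_{H^q}\le C\delta$. On the same interval, $g^s-g^*$ therefore differs from an affine function by at most $C\delta h^{1/2}$, $C\delta h^{3/2}$ and $C\delta h^2$ respectively.

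In case (a), let $\mu^\pm$ be the one-sided limits, and choose $\psi$ with $(\mu^+-\mu^-)\psi'(0)=2$. Then $\int\varphi_h\,d\mu^*=2h+o(h)$. For small $h$, (2.21) and (2.22) give

$$h-C\delta h^{-1/2}\le Csh^2\big(h+\delta h^{-1/2}\big).$$

Choosing $h$ so that $Csh^2=1/2$ gives $\delta\ge ch^{3/2}$, which proves (a).

In the other cases choose $\psi$ with $\psi''=-1$ on $[-1,1]$, and let $\lambda=\mu^*(\{t_0\})>0$. With $\beta=3$ in case (b) and $\beta=4$ in case (c), we claim that for small $h$

$$\langle\varphi_h,\mu^s\rangle\ge\lambda/2-C\delta h^{-\beta/2}. \tag{2.23}$$

In case (b) this follows from (2.22), because $\int\varphi_h\,d\mu^*\to\lambda$ and $\|\varphi_h\|_{H^2}\le Ch^{-3/2}$. In case (c), fix a smooth $\chi\ge0$ which equals $1$ near $t_0$ and vanishes on the rest of the support of $\mu^*$. For small $h$,

$$\varphi_h\ge\chi-Ch^{-2}(t-t_0)^2\chi.$$

Since $\mu^s\ge0$, we obtain (2.23) by applying (2.22) to the two fixed functions $\chi$ and $(t-t_0)^2\chi$.

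Now (2.21) and (2.23) give

$$\lambda/2-C\delta h^{-\beta/2}\le Csh^{\beta+1}\big(1+\delta h^{-\beta/2}\big).$$

Choosing $h$ so that $Csh^{\beta+1}=\lambda/4$ gives $\delta\ge ch^{\beta/2}$, which proves (b) and (c). ∎

Parts (b) and (c) of Theorem 2.2 cannot be obtained by inserting a better violation bound into (2.8). Indeed, suppose that $q\ge2$ and that $\mu^*$ has an atom at an ordinary touch point, where $\ddot g^*(t_0)>0$. Then $\ddot g^s\ge c$ in a fixed neighbourhood of $t_0$. The mass of $\mu^s$ there is at most $Cs(\max g^s_-)^{3/2}$, and by (2.22) it is bounded away from zero. So $\max g^s_-\ge cs^{-2/3}$. This agrees with the numerical findings of [8] for isolated active points.

## 3. Two Examples

The first example attains the three exponents of Theorem 2.2 with time-invariant data. We use time intervals symmetric about the origin.

**Example 3.1:** Take the system $x^{(q)}=u$ with the constraint $x\ge0$, which is regular of order $q$. Prescribe $x,\dots,x^{(q-1)}$ at both ends to agree with the function $x^*$ in the table, where $\mathbf e_a$ is the unit point mass at $a$.

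| $q$ | interval | $f_0$ | $x^*(t)$ | $\mu^*$ |
|---|---|---|---|---|
| $1$ | $[-2,2]$ | $\frac12u^2+x$ | $\frac12(\lvert t\rvert-1)_+^2$ | $dt$ on $[-1,1]$ |
| $2$ | $[-2,2]$ | $\frac12u^2$ | $(\lvert t\rvert-1)_+^3$ | $6(\mathbf e_{-1}+\mathbf e_1)$ |
| $\ge3$ | $[-1,1]$ | $\frac12u^2$ | $t^4+\frac12(-1)^q\lvert t\rvert^{2q-1}$ | $(2q-1)!\,\mathbf e_0$ |

In each row $x^*\ge0$, and $x^*$ vanishes on the support of $\mu^*$. In the sense of distributions,

$$\mu^*=(-1)^q(x^*)^{(2q)}+\partial_xf_0.$$

Integration by parts shows that $\mu^*$ is a multiplier, so $x^*$ is optimal. Adding to $x^*$ a nonnegative smooth bump which is positive on its zero set verifies (H3).

By Theorems 2.2 and 2.3, the error is of exact order $s^{-3/4}$ for $q=1$, $s^{-3/8}$ for $q=2$, and $s^{-2/5}$ for every $q\ge3$. The second row is, up to scaling, the classical example of Bryson, Denham and Dreyfus (cf. [3]).

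In the next example only the constraint depends on time. It has first order on a sequence of intervals, but the coefficient through which the control enters tends to zero along the sequence. Each interval delays convergence for its own range of $s$.

**Example 3.2:** On $[-1,1]$ minimize $\frac12\int(u_1^2+u_2^2)\,dt$ for the system

$$\dot x_1=u_1,\qquad \dot x_2=x_3,\qquad \dot x_3=u_2, \tag{3.1}$$

with fixed endpoints and the constraint

$$b(t)x_1+x_2+d(t)\ge0. \tag{3.2}$$

*There are $b,d\in C^\infty[-1,1]$ and endpoints such that (H1)–(H3) hold and, for all large $s$,*

$$c\,s^{-1/3}e^{-\sqrt{\log s}}\le\|u^s-u^*\|\le C\,s^{-1/3}. \tag{3.3}$$

*Construction.* For $k\ge5$ put

$$t_k=1/k,\qquad l_k=1/(8k^2),\qquad b_k=2^{-k},\qquad h_k=b_k^2,\qquad \alpha_k=e^{-\sqrt k}.$$

The intervals $|t-t_k|\le2l_k$ are disjoint and lie in $(0,1/2)$, and $2h_k<l_k$. Fix a smooth $\chi\ge0$ with support in $(-2,2)$ which equals $1$ on $[-1,1]$. Let

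$$\chi_k(t)=\chi\big((t-t_k)/l_k\big),\qquad b=\sum_kb_k\chi_k.$$

The series converges in every $C^j$, so $b$ is smooth.

Let $\mu_k=\alpha_kb_k^{-2}\cosh((t-t_k)/b_k)$ for $|t-t_k|\le h_k$, and $\mu_k=0$ elsewhere. With $\theta=(|t-t_k|-h_k)_+$, let

$$G_k=\alpha_k\Big(\frac{\theta^2}2\cosh b_k+\frac{\theta^3}6\,\frac{\sinh b_k}{b_k}\Big).$$

The function $G_k''+b_k^2\mu_k$ equals $\alpha_k\cosh((t-t_k)/b_k)$ for $|t-t_k|<h_k$, and outside this interval it continues along its tangent lines. Its second derivative is therefore $\mu_k$. That is, as distributions,

$$G_k^{(4)}+b_k^2\mu_k''=\mu_k. \tag{3.4}$$

The integral of $\mu_k$ lies between $2\alpha_k$ and $3\alpha_k$, so $\mu^*=\sum_k\mu_k$ is integrable. Define $x^*$ by

$$\ddot x_1^*=-b\mu^*,\qquad (x_2^*)^{(4)}=\mu^*,\qquad x_3^*=\dot x_2^*, \tag{3.5}$$

with zero Cauchy data at $t=-1$. We take its values at $\pm1$ as the endpoints. Let $G_0\ge0$ be smooth, zero on $[-1/2,1/2]$ and positive at $\pm1$. Set

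$$G=G_0+\sum_{k\ge5}\chi_kG_k,\qquad d=G-bx_1^*-x_2^*.$$

*Verification of the hypotheses.* As distributions,

$$d^{(4)}=G_0^{(4)}+\sum_{k\ge5}e_k,\qquad e_k=\big(\chi_k(G_k-b_kx_1^*)\big)^{(4)}-\mu_k.$$

By (3.4) and (3.5), $e_k=0$ for $|t-t_k|<l_k$. On each of the two intervals $h_k<|t-t_k|\le2l_k$, the function $G_k-b_kx_1^*$ is a cubic polynomial with coefficients $O(\alpha_k+b_k)$. Thus $e_k$ is smooth and

$$\max|e_k^{(j)}|\le C_jk^{2j+8}(\alpha_k+b_k).$$

These bounds are summable in $k$ for every $j$. Hence $d$ is smooth and (H1) holds. Condition (H2) is clear from (3.1).

Along $x^*$ the left side of (3.2) equals $G$, which is nonnegative and vanishes on the support of $\mu^*$. For $v\in V$, (3.5) gives

$$\int(\dot x_1^*\dot y_1+\ddot x_2^*\ddot y_2)\,dt=\int(by_1+y_2)\mu^*\,dt.$$

So $\mu^*dt$ is a multiplier and $x^*$ is optimal. Adding to $x_2^*$ a nonnegative smooth bump which is positive on $\{G=0\}$ verifies (H3). The upper bound in (3.3) now follows from Theorem 2.1.

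*The lower bound.* We apply (2.21) with $t_0=t_k$, $h=h_k$ and a fixed $\psi$ such that $\psi''=-1$ on $[-1,1]$. The constants below are independent of $k$.

The variation $y_1=\varphi_h/b_k$, $y_2=y_3=0$ comes from a control $v\in V$ with $Lv=\varphi_h$ and

$$\|v\|\le Cb_k^{-1}h^{-1/2}=C/h.$$

Therefore

$$\langle\varphi_h,\mu^s\rangle=\langle\varphi_h,\mu^*\rangle+\langle u^s-u^*,v\rangle\ge2\alpha_k-C\delta/h.$$

For $|t-t_k|\le2h$ we have

$$g^s=G+b_k(x_1^s-x_1^*)+(x_2^s-x_2^*),\qquad 0\le G\le C\alpha_kh^2.$$

The sum of the last two terms differs from an affine function by at most $C\delta(b_kh^{1/2}+h^{3/2})\le C\delta h$. So (2.21) gives, with a fixed constant $C_2$,

$$2\alpha_k-C_2\delta/h_k\le C_2sh_k^3\,(\alpha_k+\delta/h_k).$$

Let $k\ge5$ be the least index with $C_2sh_k^3\le1$. Then $\delta\ge\alpha_kh_k/(C_2+1)$. For large $s$ we have $h_k\ge cs^{-1/3}$ and $k\le\log s$. This proves (3.3). ∎

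## 4. Concluding Remarks

Consider a single constraint under (H1)–(H3). If $A$, $B$ and $D\ne0$ are constant, controllability gives $DA^kB\ne0$ for some $k$, so the constraint is regular of some order. By Theorem 2.2 and Example 3.1, the best exponent valid for all such problems is $3/8$, and the slowest case has order two. If $D$ may depend smoothly on time, Theorem 2.1 and Example 3.2 show that the best exponent is $1/3$. In this class, therefore, the time-dependent constraints admitted in [10] preserve convergence but strictly lower its guaranteed rate.

Some questions remain open. The coefficients in Example 3.2 are not analytic, and we have not determined the worst exponent for analytic data. For several constraints of which one has first order, we have proved only the bound $s^{-1/3}$. Active control bounds and nonlinear systems are not covered. Lemma 2.2 concerns a single real function, however, and may be useful in those settings as well.
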